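# Swimming backward by switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scallop of Bagagiolo, Maggistro and Zoppello in a reduced model where added-mass inertia and resistive drag act together and have different anisotropies. The viscosity stays between two positive constants and is determined by the angular velocity of the valves through a switching rule, possibly with an erasable memory. All acute angles and all angular velocities are allowed. We ask which rules let the scallop swim backward. We prove that every rule gives exact rest-to-rest controllability, except for the monotone sign switches whose viscosity is lowest during opening, constant viscosity included. For these a monotone quantity forbids backward swimming. We also find the best backward speed of a thermostat with small threshold $\varepsilon$, up to an error $O(\varepsilon^{4/3})$.

## 1 Introduction

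A swimmer with one hinge gains nothing from a periodic stroke in a Stokes fluid [10], and the same happens in an ideal irrotational fluid if it starts from rest. Bagagiolo, Maggistro and Zoppello [2] proposed to switch between these two regimes according to the angular velocity of the valves. They found that a switch governed by the sign of this velocity gives only forward motion, while a delayed thermostat gives both directions, as does a switch governed by the modulus. Optimal control problems for the thermostatic scallop were solved in [9], and other driftless systems with hysteresis were studied in [3].

It is natural to ask which property of a switching rule produces backward motion, and how fast that motion can be. To compare arbitrary rules we need the dynamics at intermediate viscosities. We obtain it by keeping both the momentum and the drag force of [2] in Newton's law. The momentum then survives each switch, so the displacement is no longer determined by the switching angles. All our results concern this system of ordinary differential equations; we do not derive it from the Navier–Stokes equations.

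For constant viscosity and no added mass, the system is the dense scallop of Gonzalez-Rodriguez and Lauga [5], who computed its speed for small strokes at first order in the Stokes number. Ishimoto and Yamada [7] showed that the first-order displacement has a fixed sign for all strokes through acute angles. Small harmonic strokes of an inertial dumbbell are treated in [6]. These are expansions, and they do not decide whether some other stroke can reverse the motion.

We prove three results, assuming that inertia and drag have different anisotropies.

- For constant viscosity, and for the sign switch of [2] with any two finite positive viscosities, every nontrivial cycle moves the scallop in the same direction, whatever its amplitude and timing (Theorem 1).
- No other rule with erasable memory and viscosity between positive constants has this property. All the others give exact rest-to-rest controllability, if all acute angles and all angular velocities are allowed (Theorem 2). Even a smooth monotone approximation of the sign switch lets the scallop swim backward.
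- When the viscosity varies only for $|\dot\theta|\le\varepsilon$, the first-order coefficient of the best backward speed is an explicit measure of the non-monotonicity of the switching diagram (Theorem 3). As $\varepsilon\to0$, the thermostat gives a speed of order $\varepsilon$, while nonincreasing laws give only $O(\varepsilon^{4/3})$.

Our monotone quantities are storage functions in the sense of Willems [13]. The passage from approximate to exact controllability follows Krener [8] and Sussmann [11]. Fast alternation with square-root time fractions, used in Theorem 3, is known from the optimization of two-level heat engines [4].

Section 2 introduces the model and proves the one-way theorem. Section 3 deals with controllability and backward speed, and Section 4 applies the results to specific rules.

## 2 The scallop swimmer

### 2.1 Inertia and drag

As in [2], the swimmer consists of two thin elliptical valves of mass $m$ and semiaxes $a\gg b$. The hinge is at the point $x$ of the symmetry axis, and each valve forms with this axis an angle $\theta\in\,]0,\pi/2[$. The control is $u=\dot\theta$.

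Let $0<\xi<\eta$ be the drag coefficients at a reference viscosity, and let $m_{11}=\rho\pi b^2$, $m_{22}=\rho\pi a^2$ be the added masses. Set
$$
\kappa_1=\frac{\xi}{\eta},\qquad \kappa_2=\frac{m+m_{11}}{m+m_{22}},\qquad D_i=\sin^2\theta+\kappa_i\cos^2\theta,
$$
$$
R=4a\eta D_1,\qquad M=2(m+m_{22})D_2,\qquad V_i=\frac{a\sin\theta}{D_i},\qquad F_i(\theta)=\int_0^\theta V_i .
$$
The computations in [2, Section 2] give the momentum $p=M(\dot x-V_2u)$ and the drag force $-\nu R(\dot x-V_1u)$, where $\nu$ is the ratio of the viscosity to the reference one. Define
$$
g=V_2-V_1=\frac{a(\kappa_1-\kappa_2)\sin\theta\cos^2\theta}{D_1D_2},\qquad G=Mg .
$$
Equating $\dot p$ to the drag, we obtain
$$
\dot\theta=u,\qquad \dot x=V_2u+\frac pM,\qquad \dot p=-\frac{\nu R}{M}\,(p+Gu). \tag{1}
$$
The ideal dynamics $\dot x=V_2u$ of [2] is the case $\nu=0$, $p=0$. The viscous dynamics $\dot x=V_1u$ is the formal limit $\nu\to\infty$. The scallop is *at rest* when $p=u=0$.

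We will use the positions $X=x-F_1(\theta)$ and $z=x-F_2(\theta)$, which satisfy
$$
\dot z=\frac pM,\qquad \dot X=\frac pM+gu=-\frac{\dot p}{\nu R}. \tag{2}
$$

**From now on we assume $\kappa_2<\kappa_1$.** Then $g>0$ on $]0,\pi/2[$, as in [2], and *forward* means increasing $x$.

*Remark 1.* This condition holds for the numerical data of [2], but it does not follow from $b\ll a$: it fails for heavy valves. If $\kappa_2>\kappa_1$, changing the signs of $g,p,X,z$ gives the same results with the two directions exchanged. If $\kappa_1=\kappa_2$, a scallop starting from rest keeps $X$ constant under every rule.

Two consequences of (1) and (2) will be used repeatedly. On any time interval starting at $t_0$,
$$
|p(t)|\le\max\{|p(t_0)|,\ \sup|Gu|\}. \tag{3}
$$
If $\nu\equiv\mu$ on $[t_0,t_1]$, integration by parts gives
$$
X(t_1)-X(t_0)=-\frac1\mu\Big[\frac pR\Big]_{t_0}^{t_1}-\frac1\mu\int_{t_0}^{t_1}\frac{pR'}{R^2}\,\dot\theta\,dt. \tag{4}
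$$

### 2.2 Switching rules

An *input* is a continuous function $u:[0,T]\to\mathbb R$ with $u(0)=0$. It is an *admissible control* if it keeps $\theta$ in $]0,\pi/2[$.

A *switching rule* $h$ assigns to every input a measurable output $\nu=h[u]$, with values in a fixed compact subset of $]0,\infty[$. Its *diagram* $\Gamma$ is the set of all pairs $(u(t),h[u](t))$ that occur. We require two properties.

**(H1)** $h[u\circ s]=h[u]\circ s$ for every continuous nondecreasing $s:[0,T']\to[0,T]$ with $s(0)=0$.

**(H2)** For every $(c,\mu)\in\Gamma$ there is an input $\omega$, ending at $c$, such that the final output is $\mu$ whenever $\omega$ is appended to an input ending at $0$.

Condition (H1) says that $h$ is causal and rate independent, that is, a hysteresis operator [12]. In particular the output is constant while the input is constant. Condition (H2) says that the memory can be erased.

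Every Borel law $\nu=\nu(u)$ bounded between positive constants is a switching rule. So is the *thermostat* with values $\nu_2<\nu_1$, which jumps to $\nu_2$ when $u$ rises above $\varepsilon$ and to $\nu_1$ when $u$ falls below $-\varepsilon$. For (H2), first cross the appropriate threshold and then move monotonically to $c$.

We call $h$ a *sign rule* if there are constants $\nu_2\le\nu_1$ such that every $(c,\mu)\in\Gamma$ satisfies
$$
\mu=\nu_2\ \text{ if } c>0,\qquad \mu=\nu_1\ \text{ if } c<0,\qquad \nu_2\le\mu\le\nu_1\ \text{ if } c=0 .
$$
This is the classical switch of [2] with finite viscosities. It includes constant viscosity.

### 2.3 A one-way scallop theorem

Let
$$
\phi(\theta)=\int_0^\theta Rg,\qquad \phi_*=\phi(\pi/2),\qquad r=R\circ\phi^{-1}\ \text{ on }[0,\phi_*].
$$
The derivative $r'=R'/(Rg)$ is a positive multiple of $D_2/\cos\theta$, so it is bounded below by some $k_0\in\,]0,R(0)[$. Extend $r$ continuously, with slope $k_0$ on $[-1,0]$ and $[\phi_*,\phi_*+1]$, and as a constant beyond. Then $r$ is nondecreasing and lies between two positive constants. Moreover
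$$
k_0\min\{|y-s|,1\}\le|r(y)-r(s)|\le C|y-s|^{1/3}\qquad (s\in[0,\phi_*],\ y\in\mathbb R). \tag{5}
$$
The upper bound holds because $\phi'$ vanishes only at the two endpoints, to order at most two.

Finally set $\Psi(y)=\int_0^y ds/r(s)$, so that $\Psi(\phi(\theta))=F_2(\theta)-F_1(\theta)$.

**Theorem 1 (One-way scallop theorem).** *Let $h$ be a sign rule. Put $N(p)=p/\nu_1$ for $p\ge0$ and $N(p)=p/\nu_2$ for $p\le0$. Then*
$$
S=z+\Psi\big(\phi(\theta)+N(p)\big)
$$
*is nondecreasing along every solution of (1), and it is constant on a time interval only if the scallop is at rest there. In particular:*

*(i) if $(\theta,p)$ has the same value at times $t_0<t_1$, and $u\not\equiv0$ between them, then $x(t_1)>x(t_0)$;*

*(ii) a scallop starting from rest at $x_0$ satisfies $x(t)\ge x_0-\max_iF_i(\pi/2)$ for all $t$.*

*Proof.* Let $y=\phi(\theta)+N(p)$. At almost every time with $p\neq0$,
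$$
\dot y=\frac RM(E-p),\qquad E=(p+Gu)\big(1-\nu N'(p)\big).
$$
If $p>0$, the second factor of $E$ is nonnegative and vanishes for $u<0$, while the first is positive for $u\ge0$. If $p<0$, the second factor is nonpositive and vanishes for $u>0$, while the first is negative for $u\le0$. Thus $E\ge0$.

Since $R=r(\phi)$ and $y-\phi$ has the sign of $p$, (5) gives
$$
\dot S=\frac{p\,\big(r(y)-r(\phi)\big)+RE}{M\,r(y)}>0 .
$$
At almost every time with $p=0$ we have $\dot p=0$, hence $u=0$ and $\dot S=0$. As $S$ is absolutely continuous, this proves the first assertion and (i).

For (ii), note that $S=X$ when $p=0$. Let $t'\le t$ be the last time at which $p\le0$. Then $z$ is nondecreasing on $[t',t]$ and $y(t')\le\phi_*$. Therefore
$$
x(t)\ge z(t)\ge z(t')\ge S(t')-\Psi(\phi_*)\ge x_0-F_2(\pi/2)+S(t')-S(0), \tag{6}
$$
and $S(t')\ge S(0)$. ∎

*Remark 2.* The proof uses only that $(u(t),\nu(t))\in\Gamma$. If $\theta$ and $\nu$ are periodic, the equation for $p$ is linear and has a unique periodic solution, which attracts all the others. By (i), every nonconstant periodic stroke has strictly positive asymptotic speed. For constant viscosity, this extends the first-order sign found in [5, 7] to all Stokes numbers.

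## 3 Controllability

To each $(c,\mu)\in\Gamma$ we associate the vector field
$$
f_{c,\mu}=\Big(\frac pM+gc,\ \ c,\ \ -\mu R\Big(\frac pM+gc\Big)\Big)
$$
on $Q=\{(X,\theta,p):0<\theta<\pi/2\}$. Every real $c$ occurs in some pair of $\Gamma$.

A *program* follows finitely many of these fields, for prescribed positive durations, without leaving $Q$. A *mixed program* may also use their convex combinations.

**Lemma 1.** *(a) The endpoint and total duration of a mixed program can be approximated by those of programs, and by those of admissible controls.*

*(b) If the endpoint of a program, as a function of the durations, has rank three, then it is reached exactly by an admissible control with $u(T)=0$.*

*Proof.* The flow of a convex combination is the uniform limit, on bounded time intervals, of fast alternations of its fields [1, Chapter 8]. It remains to realize a program with pairs $(c_j,\mu_j)$ and durations $t_j$.

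Before the $j$-th step, insert a transition of length $\tau$ which brings $u$ linearly to $0$ and then follows the rescaled input of (H2). Then hold $u=c_j$ for the time $t_j$; by (H1), the output during this time is $\mu_j$. After the last step, bring $u$ linearly to $0$ in time $\tau$.

The transitions are bounded independently of $\tau$, and by (H1) their outputs do not depend on the $t_j$. Hence the endpoint depends continuously on the $t_j$. As $\tau\to0$ it converges, locally uniformly in the $t_j$, to the endpoint of the program, and the control is admissible for small $\tau$. This proves (a).

In case (b), the limit map is a local diffeomorphism in three of the durations. By Brouwer's theorem, the image of any continuous map sufficiently close to it on a small ball still contains the given endpoint. ∎

### 3.1 Approximate controllability in $x$

Write $q\leadsto q'$ if $q'$ is a limit of endpoints of programs starting at $q$. This relation is transitive, by continuity of the flows, and it is invariant under translations of $X$.

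**Proposition 1.** *For every switching rule, $(X,\alpha,0)\leadsto(X+d,\beta,0)$ for all $\alpha,\beta\in\,]0,\pi/2[$ and all $d\ge0$. If the rule is not a sign rule, this holds for all $d\in\mathbb R$.*

*Proof.* **Slow motions.** Move from $\alpha$ to $\beta$ with a small constant velocity $c$. By (3) and (4), both $p$ and the change of $X$ are $O(|c|)$. Hence $(X,\alpha,0)\leadsto(X,\beta,0)$. It follows that
$$
\mathcal D=\{d:(X,\alpha,0)\leadsto(X+d,\beta,0)\}
$$
is independent of $X,\alpha,\beta$ and is a closed additive semigroup containing $0$.

Fix $(0,\mu_0)\in\Gamma$. Waiting with this pair gives, by (2),
$$
(X,\theta,p)\leadsto\big(X+p/(\mu_0R(\theta)),\ \theta,\ 0\big).
$$
So, to prove $d\in\mathcal D$, it suffices to reach from $(0,\alpha,0)$ points with $X\to d$ and $p\to0$, whatever their angles.

**First case: opening near $\pi/2$.** Take $(c,\mu)\in\Gamma$ with $c>0$, and any $(c',\mu')\in\Gamma$. Follow $f_{c,\mu}$ from $(0,\alpha,0)$ up to an angle $\beta<\pi/2$. Along this arc $p=-P(\theta)$, where
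$$
P(\theta)=\mu\int_\alpha^\theta (Rg)(s)\,\exp\Big(-\frac\mu c\int_s^\theta\frac RM\Big)ds .
$$
If $\alpha$ is close to $\pi/2$, then $0<P(\theta)\le2P(\pi/2)$ on $]\alpha,\pi/2]$.

Next we let the valves vibrate at the angle $\beta$, in order to select the viscosity $\mu'$. For $\lambda\in\,]0,1[$ choose $(c'',\mu'')\in\Gamma$ with $c''=-(1-\lambda)c'/\lambda$. Follow $(1-\lambda)f_{c',\mu'}+\lambda f_{c'',\mu''}$ for a time $T$. The equations are
$$
\dot\theta=0,\qquad \dot X=\frac pM,\qquad
\dot p=-\big((1-\lambda)\mu'+\lambda\mu''\big)\frac RM\,p-(1-\lambda)c'(\mu'-\mu'')Rg .
$$
Let $\lambda\to0$ and $\beta\to\pi/2$ with $T$ fixed. Since $\mu''$ is bounded and $g(\pi/2)=0$, the last equation tends to $\dot p=-\mu'Rp/M$.

Now let $T\to\infty$. The momentum tends to zero, and the change of $X$ during the vibration tends to $-P(\pi/2)/(\mu'R(\pi/2))$. Adding the contribution (4) of the opening, we find
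$$
\frac{P(\pi/2)}{R(\pi/2)}\Big(\frac1\mu-\frac1{\mu'}\Big)+\frac1\mu\int_\alpha^{\pi/2}\frac{PR'}{R^2}\,d\theta\ \in\ \mathcal D .
$$
The integral is positive, and it is $o(P(\pi/2))$ as $\alpha\to\pi/2$. The choice $(c',\mu')=(c,\mu)$ gives arbitrarily small positive elements of $\mathcal D$, so $[0,\infty[\,\subset\mathcal D$. If $\mu'<\mu$, we obtain a negative element.

**Second case: closing near $0$.** Take instead $c<0$, and close from a small angle $\alpha$. Now $p=P(\theta)$, where
$$
P(\theta)=\mu\int_\theta^\alpha (Rg)(s)\,\exp\Big(-\frac\mu{|c|}\int_\theta^s\frac RM\Big)ds\le 2P(0).
$$
Since $g(0)=0$, the same construction gives
$$
\frac{P(0)}{R(0)}\Big(\frac1{\mu'}-\frac1\mu\Big)+\frac1\mu\int_0^\alpha\frac{PR'}{R^2}\,d\theta\ \in\ \mathcal D .
$$
For small $\alpha$ this is negative if $\mu'>\mu$.

**Conclusion.** Suppose that $\mathcal D$ has no negative element. By the first case, every viscosity occurring with $c>0$ is the minimum viscosity in $\Gamma$. By the second, every viscosity occurring with $c<0$ is the maximum. Thus $h$ is a sign rule. For any other rule, the semigroup $\mathcal D$ contains $[0,\infty[$ and a negative number, so it equals $\mathbb R$. ∎

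### 3.2 Global controllability

**Theorem 2.** *Let $h$ be a switching rule. Let the scallop start from rest at $(x_0,\theta_0)$, and let $(x_f,\theta_f)\ne(x_0,\theta_0)$, with both angles in $]0,\pi/2[$.*

*(i) If $h$ is a sign rule, an admissible control can bring the scallop to rest at $(x_f,\theta_f)$ in finite time if and only if*
$$
x_f-x_0>F_1(\theta_f)-F_1(\theta_0).
$$

*(ii) If $h$ is not a sign rule, such a control always exists.*

*Proof.* Necessity in (i) follows from Theorem 1, because $S=X$ at rest. For the remaining assertions, put $q_0=(X_0,\theta_0,0)$ and $q_f=(X_f,\theta_f,0)$. We will construct a program from $q_0$ to $q_f$ to which Lemma 1(b) applies.

By Proposition 1, $q_0\leadsto q$ for every $q$ near $q_f$ in the plane $p=0$. At $q_f$, the fields with $c>0$ cross this plane transversally toward $p<0$, and those with $c<0$ cross it toward $p>0$. Hence $q_0\leadsto q$ for all $q$ in an open neighbourhood $U\subset Q$ of $q_f$.

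Fix $f=f_{c,\mu}$ with $c>0$. Write $f_0=f_{0,\mu_0}=(p/M)Y$, where $Y=(1,0,-\mu_0R)$. A direct computation gives
$$
[Y,f]=-\frac{\mu_0R}{M}\,Y+\mu_0\Big(0,\ 0,\ (\mu-\mu_0)\frac{R^2}{M}+cR'\Big).
$$
The analytic function $(\mu-\mu_0)R^2/M+cR'$ is not identically zero, because $R'(0)=0$ and $R'\not\equiv0$. Thus $f_0$, $f$ and $[f_0,f]$ are independent wherever $p\ne0$, except at finitely many angles. Flowing backward from $q_f$ along $f$ for a short time, we find a point $q_1\in U$ where they are independent.

We use Krener's theorem in the following form [8], [1, Chapter 8]. If the Lie algebra generated by a family of smooth fields on a three-dimensional manifold has full rank at a point, then some composition of three of their flows, applied to that point, has rank three with respect to the times. These times can be taken positive and arbitrarily small.

Apply this to $\{-f_0,-f\}$ at $q_1$. We obtain a composition $\Lambda_s$ of three forward flows of $f_0$ and $f$ such that $\Phi(s)=\Lambda_s^{-1}(q_1)$ maps an open set of positive triples diffeomorphically onto an open subset of $U$. This subset contains the endpoint $\Phi(s^*)$ of a program starting at $q_0$. Continue that program by $\Lambda_{s^*}$ up to $q_1$, and then along $f$ up to $q_f$.

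Differentiating $\Lambda_s(\Phi(s))=q_1$ gives $\partial_s\Lambda_s=-D\Lambda_s\,D\Phi$, which is invertible. So the endpoint has rank three with respect to the durations, and Lemma 1(b) concludes the proof. ∎

*Remark 3.* Proposition 1 uses angles close to $0$ and $\pi/2$, and brief fast movements. We do not claim the same classification under additional constraints on $\theta$ or $u$.

### 3.3 The backward speed

Let $h$ be a switching rule whose viscosity equals a constant $\nu_2$ for $u>1$ and a constant $\nu_1$ for $u<-1$. Consider the rescaled rule $h_\varepsilon[u]=h[u/\varepsilon]$. Starting from a fixed state of rest, its best backward speed is
$$
B(\varepsilon)=\limsup_{T\to\infty}\ \sup_u\ \frac{x_0-x(T)}{T},
$$
where $u$ runs over all admissible controls on $[0,T]$. With $\Gamma$ the diagram of $h$, put
$$
g_*=\max g,\qquad
\gamma=\sup_{(c,\mu),(c',\mu')\in\Gamma}\ (c-c')\,\frac{\sqrt\mu-\sqrt{\mu'}}{\sqrt\mu+\sqrt{\mu'}}\ \in[0,\infty]. \tag{7}
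$$
Thus $\gamma=0$ exactly when the diagram is nonincreasing.

**Theorem 3.** *For such a rule $h$, if $\gamma<\infty$, then*
$$
B(\varepsilon)=\gamma\,g_*\,\varepsilon+O(\varepsilon^{4/3})\qquad\text{as }\varepsilon\to0 .
$$
*If $\gamma=\infty$, then $B(\varepsilon)/\varepsilon\to\infty$.*

Below, constants may depend on $h$ and on the swimmer, but not on $\varepsilon$. If $\gamma<\infty$, letting $c\to+\infty$ or $c'\to-\infty$ in (7) shows that all viscosities lie in $[\nu_2,\nu_1]$. In this case we write $K=\nu_1/\nu_2$.

The upper bound rests on the following separation property.

**Lemma 2.** *Let $\gamma<\infty$ and $0<\delta<1$. There is a continuous $n:\mathbb R\to[1/\nu_1,1/\nu_2]$, equal to $1/\nu_1$ for $v\le-2$ and to $1/\nu_2$ for $v\ge2$, such that*
$$
(c-v)\big(1-\mu\,n(v)\big)\ge-\gamma-K\delta\qquad\text{for all }(c,\mu)\in\Gamma,\ v\in\mathbb R .
$$

*Proof.* Set $n_0(v)=1/\nu_1$ for $v<-1$, and
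$$
n_0(v)=\inf\Big\{\frac1\mu\Big(1+\frac{\gamma}{c-v}\Big):(c,\mu)\in\Gamma,\ c>v\Big\}\qquad\text{for }v\ge-1 .
$$
This function is nondecreasing, takes values in $[1/\nu_1,1/\nu_2]$, and equals $1/\nu_2$ for $v\ge1$.

We claim that $(c-v)(1-\mu n_0(v))\ge-\gamma$ on $\Gamma$. For $v<-1$ the left side is nonnegative. For $v\ge-1$ and $c\ge v$, the claim follows from the definition. It remains to consider $v\ge -1$ and a pair $(c',\mu')$ with $c'<v$. For every $(c,\mu)\in\Gamma$ with $c>v$, the Cauchy–Schwarz inequality and (7) give
$$
\gamma\Big(\frac{\mu}{v-c'}+\frac{\mu'}{c-v}\Big)\ge\gamma\,\frac{(\sqrt\mu+\sqrt{\mu'})^2}{c-c'}\ge\mu-\mu' .
$$
Rearranging,
$$
\frac1\mu\Big(1+\frac\gamma{c-v}\Big)\ge\frac1{\mu'}\Big(1-\frac\gamma{v-c'}\Big).
$$
Taking the infimum on the left proves the claim.

Finally, let $n(v)$ be the average of $n_0$ over $[v,v+\delta]$. Since $|1-\mu n_0|\le K$, averaging loses at most $K\delta$ in the inequality. ∎

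*Proof of Theorem 3.* Let $\varepsilon$ be small and put $\delta=\varepsilon^{1/3}$.

**Lower bound.** Fix two pairs of $\Gamma$, and let $\gamma_0$ be the corresponding value of the expression in (7). Set
$$
\lambda=\frac{\sqrt{\mu'}}{\sqrt\mu+\sqrt{\mu'}},\qquad \bar c=\lambda c+(1-\lambda)c',\qquad \bar\mu=\sqrt{\mu\mu'} .
$$
The mixed field $\lambda f_{\varepsilon c,\mu}+(1-\lambda)f_{\varepsilon c',\mu'}$ gives
$$
\dot\theta=\varepsilon\bar c,\qquad
\dot p=-\frac{\bar\mu R}{M}\big(p+\varepsilon(\bar c+\gamma_0)G\big),\qquad
\dot X=-\varepsilon\gamma_0\,g-\frac{\dot p}{\bar\mu R}.
$$
First move, with velocity $\pm\varepsilon$, to an angle $\theta_*$ where $g=g_*$. Then repeat the following cycle: use the mixed field for the time $\delta^{-2}$, and return to $\theta_*$ in the time $\delta^{-1}$ with velocity $-\bar c\,\delta^2$.

During these cycles $\theta=\theta_*+O(\delta)$ and, as in (3), $p=O(\delta^2)$. Integrating the terms containing $\dot p$ by parts, as in (4), we see that each cycle changes $X$ by $-\gamma_0g_*\delta+O(\delta^2)$. It lasts $\delta^{-2}(1+\delta)$. Applying Lemma 1(a) to an arbitrarily large number of cycles, we get
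$$
B(\varepsilon)\ge\gamma_0\,g_*\,\varepsilon-C\varepsilon^{4/3},
$$
with $C$ uniform for bounded $c,c'$. This settles the case $\gamma=\infty$.

If $0<\gamma<\infty$, only pairs with $c>c'$ and $\mu>\mu'$ matter in (7). These satisfy $-1\le c'<c\le1$, so we may take the supremum over them. If $\gamma=0$, the control $u\equiv0$ gives $B\ge0$.

**Upper bound.** Let $\gamma<\infty$. We modify the function $S$ of Theorem 1.

The function $\tilde G=G\circ\phi^{-1}$, extended by zero, is Hölder continuous of exponent $1/2$, because $G\ge0$ and $|(G^2)'|\le C\phi'$. Mollifying it at scale $\delta^2$ and adding a multiple of $\delta$, we obtain a smooth $\ell$ with
$$
\tilde G+\delta\le\ell\le\tilde G+C\delta,\qquad |\ell'|\le C/\delta .
$$
With $n$ from Lemma 2, define the $C^1$ function
$$
N(p,y)=-\varepsilon\,\ell(y)\int_0^{v}n(s)\,ds,\qquad v=-\frac{p}{\varepsilon\,\ell(y)} .
$$
Its derivatives are
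$$
N_p=n(v),\qquad N_y=\varepsilon\,\ell'(y)\int_0^v\big(n(v)-n(s)\big)\,ds .
$$
The last integral is bounded, since $n$ is constant on each side of $[-2,2]$. Hence $|N_y|\le C\delta^2$, and the equation
$$
y=\phi(\theta)+N(p,y)
$$
defines $y$ as a $C^1$ function of $(\theta,p)$. The difference $y-\phi$ has the sign of $p$, and $|p|/\nu_1\le|y-\phi|\le|p|/\nu_2$.

Put $S=z+\Psi(y)$ and $\tilde r=r(y)(1-N_y)$. Along any motion, the computation of Theorem 1 now gives
$$
\dot S=\frac{p\,(\tilde r-R)+RE}{M\tilde r},\qquad E=(p+Gu)\big(1-\nu\,n(v)\big). \tag{8}
$$
By (5), the first term satisfies
$$
p\,(\tilde r-R)\ge|p|\Big(k_0\min\{|p|/\nu_1,1\}-C\delta^2\Big)\ge-C'\delta^4. \tag{9}
$$
To estimate $E$ we distinguish two cases.

*First case: $|p|>2\varepsilon\sup\ell$.* If $p>0$, then $n(v)=1/\nu_1$. The second factor of $E$ is nonnegative, and it vanishes unless $u\ge-\varepsilon$, in which case $p+Gu>0$. The argument for $p<0$ is symmetric. Thus $E\ge0$.

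*Second case: $|p|\le2\varepsilon\sup\ell$.* Here $|y-\phi|\le C\delta^3$. By (5) and the properties of $\ell$,
$$
|R/\tilde r-1|\le C\delta,\qquad 0\le\ell(y)-G(\theta)\le C\delta .
$$
Write $u=\varepsilon c$, so that $(c,\nu)\in\Gamma$. Then
$$
E/\varepsilon=G\,(c-v)\big(1-\nu n(v)\big)-(\ell-G)\,v\big(1-\nu n(v)\big).
$$
The quantity $v(1-\nu n(v))$ is nonpositive for $|v|\ge2$ and at most $2K$ otherwise. Lemma 2 therefore gives $E\ge-\varepsilon(\gamma G+C\delta)$.

Since $G/M=g\le g_*$, in both cases (8) and (9) yield
$$
\dot S\ge-\gamma g_*\varepsilon-C\varepsilon^{4/3}.
$$
We still have $S=X$ when $p=0$, and $y\le\phi_*$ when $p\le0$. So (6) applies and gives
$$
x(T)\ge x_0-F_2(\pi/2)-\big(\gamma g_*\varepsilon+C\varepsilon^{4/3}\big)T
$$
for every admissible control. ∎

## 4 Examples

**The thermostat.** For fixed $0<\nu_2<\nu_1$, the supremum in (7) is attained at the corners $(1,\nu_1)$ and $(-1,\nu_2)$ of the hysteresis loop. Hence
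$$
B(\varepsilon)=2\,g_*\,\frac{\sqrt{\nu_1}-\sqrt{\nu_2}}{\sqrt{\nu_1}+\sqrt{\nu_2}}\ \varepsilon+O(\varepsilon^{4/3}).
$$
The asymptotically optimal strokes alternate rapidly between opening at velocity $\varepsilon$ with high viscosity and closing at velocity $-\varepsilon$ with low viscosity. The two times are in the ratio $\sqrt{\nu_2}:\sqrt{\nu_1}$, and the valves are occasionally reopened. For the data of [2] one has $\kappa_1=1/2$, $\kappa_2\approx0.076$ and $g_*\approx2.8$ cm.

In the model of [2], the derivative of $(X+z)/2$ is $gu/2$ in the ideal regime and $-gu/2$ in the viscous one. Its backward speed is therefore at most $g_*\varepsilon/2$. As $\nu_1/\nu_2\to\infty$, our leading term tends to four times this bound.

**The modulus rule.** Suppose the viscosity has a high value for $|u|\le\varepsilon$ and a low one otherwise. Letting $c'\to-\infty$ in (7) gives $\gamma=\infty$. For small thresholds this rule swims backward faster than any fixed multiple of $\varepsilon$.

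**Monotone laws.** A nonconstant continuous nonincreasing law is not a sign rule, so it is controllable by Theorem 2. If it is rescaled as in Section 3.3, its backward speed is $O(\varepsilon^{4/3})$, since $\gamma=0$. Our last example keeps only one threshold of the thermostat. It shows that the exponent $4/3$ in Theorem 3 cannot be increased in general.

**Proposition 2.** *Fix $0<\nu_2<\nu_1$. Let $\nu=\nu_2$ for $u\ge-\varepsilon$ and $\nu=\nu_1$ for $u<-\varepsilon$. Then, for small $\varepsilon$,*
$$
\frac{\varepsilon^{4/3}}{C\log(1/\varepsilon)}\le B(\varepsilon)\le C\varepsilon^{4/3}.
$$

*Proof.* The upper bound is Theorem 3 with $\gamma=0$. For the lower bound, let $\delta=\varepsilon^{1/3}$ and $L=\log(1/\varepsilon)/(\nu_2\min(R/M))$, and fix a small $k>0$. Move to $\theta=\delta$ with velocity $-\varepsilon$, and then repeat these four steps:

1. open with velocity $k\delta$ until $\theta=4\delta$;
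2. hold $u=-\varepsilon$ for the time $L$;
3. close with velocity $-k\delta$ until $\theta=\delta+2\varepsilon L$;
4. hold $u=-2\varepsilon$ for the time $L$.

For small $\varepsilon$, the viscosity is $\nu_2$ in the first two steps and $\nu_1$ in the last two. By (3), $|p|\le Ck\delta^2$, with $C$ independent of $k$.

In steps 2 and 4 the momentum relaxes toward $-Gu$, and its initial value is damped by a factor at most $\varepsilon$. Since $G(\theta)\sim G'(0)\theta$ with $G'(0)>0$, at the ends of these steps we have, respectively,
$$
p=(4G'(0)+o(1))\,\delta^4,\qquad p=(2G'(0)+o(1))\,\delta^4 .
$$
The integrals in (4) are $O(k\delta^4)$, because $R'=O(\delta)$ and the total variation of $\theta$ is $6\delta$. So every cycle after the first changes $X$ by
$$
-\Big(\frac1{\nu_2}-\frac1{\nu_1}\Big)\frac{2G'(0)}{R(0)}\,\delta^4+O(k\delta^4)+o(\delta^4).
$$
For a sufficiently small fixed $k$, this is at most $-\delta^4/C$. The cycle lasts $O(\log(1/\varepsilon))$, and Lemma 1(a) gives the lower bound. ∎

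## 5 Conclusions

When inertia and drag act together as in (1), with different anisotropies, one half of the scallop theorem survives. Under a sign rule, every nontrivial rest-to-rest motion ends strictly ahead of the position predicted by the Stokes dynamics. Among rules satisfying (H1) and (H2), and with no further constraints on the stroke, sign rules are the only obstruction to rest-to-rest controllability.

Hysteresis is therefore not needed for backward motion, but it changes the order of its speed. For a small threshold $\varepsilon$, the thermostat reaches an explicit multiple of $\varepsilon$, whereas a nonincreasing law is limited to $O(\varepsilon^{4/3})$.
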